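# The Price of Rebalancing Long-Tailed Representations: A Square-Root Law for Synthetic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Class imbalance moves the minimizer of the supervised contrastive loss away from the regular simplex. The simplex can be restored by adding synthetic features until all classes have the same size, but this can multiply the size of the dataset. We determine how many synthetic features are needed. We study the full-batch loss with unconstrained real features, a fixed temperature $\tau$, and $K\to\infty$ classes in dimension at least $K-1$. Synthetic features are frozen and lie within a fixed angle $\theta<\pi/2$ of their class vertex. Let $N$ be the number of real samples and $\Delta$ the Euclidean distance of the class distribution from uniform. If no class holds a constant share of the data, the classes are not nearly balanced, and $K=o(N\sqrt\Delta)$, the minimum number is
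$$(1+o(1))\,N\sqrt{\frac{2\Delta}{\sin\theta\,\big(e^{\sin^2\theta/\tau}-1\big)}} .$$
The construction leaves the classes unbalanced and tilts the synthetic features toward the data mean. The lower bound holds even if the simplex only has to be stationary. Whenever the coefficient of variation of the class sizes is bounded below, the answer is $\Theta(N\sqrt\Delta+K)$, however large the head class is.

## 1 Introduction

On balanced data, the supervised contrastive loss (SC loss) of Khosla et al. (2020) has a simple optimum. Each class becomes one point, and these points form a regular simplex (Graf et al., 2021). Long-tailed data break this symmetry. Yi et al. (2025) computed the optimum for one head class and $K-1$ equal tail classes. At temperature 1, the tail centers approach each other as the imbalance factor grows, and they merge when it reaches about $12.16(K-1)$.

This analysis motivates their method, FeatRecon, which rebalances the sample sizes with synthetic features. The features are drawn from *confidence supports*, spherical caps of radius at most about $45^\circ$. The guarantee behind this approach is the theorem for balanced data. To invoke it, one must raise every class to the size $N_1$ of the largest, which takes $KN_1-N$ synthetic features. On ImageNet-LT this is about ten times the training set.

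In this paper, we ask how far that count can be lowered. The answer depends on the *positions* of the synthetic features. Copies of the class centers cannot beat balancing on large datasets (Remark 3). Features placed off center can, but their first-order effects cancel when averaged over the classes. The correction that survives is quadratic in their number, and this gives a square-root law.

We prove the following for the full-batch loss with unconstrained real features and frozen synthetic features in caps, at fixed temperature and with many classes.

- **A lower bound with a sharp constant.** Under conditions (L1)–(L3) below, we find the minimum number of synthetic features up to a factor $1+o(1)$. We also find the cost of removing only a given fraction of the skew (Theorem 1).
- **The order for every head size.** If the coefficient of variation of the class sizes is bounded below, the minimum is $\Theta(N\sqrt\Delta+K)$ (Theorem 2). In the collapse regime of Yi et al. (2025), this improves on balancing by a factor $\Theta(K)$, and no larger factor is possible.
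- **A construction.** Any target whose mean and second moments are suitably small can be made the unique global minimizer (Theorem 3).

## 2 Related Work

### 2.1 Synthetic Samples and Fixed Targets

Synthetic oversampling of rare classes goes back at least to Chawla et al. (2002). In representation learning, Li et al. (2022) attract features to preassigned targets, and Yi et al. (2025) generate features inside estimated caps. The latter also shift the caps of tail classes toward head classes, in order to stabilize their estimates. Our results give a geometric reason for a shift of this kind.

The closest theoretical work is Gill et al. (2023). They add copies of fixed simplex vertices to the SC loss and show that the features align with them in the limit where the copies far outnumber the real samples. Under the conditions of Theorem 1, we obtain exact alignment with $o(N)$ added features. We know of no earlier lower bound that allows arbitrary positions within the caps. The question is analogous to the teaching dimension of Liu & Zhu (2016), who use optimality conditions to bound the size of a training set that produces a given linear model.

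### 2.2 Contrastive Geometry under Imbalance

Fang et al. (2021) identified minority collapse for cross-entropy. For contrastive losses, Behnia & Thrampoulidis (2024), Nguyen et al. (2026) and Vock et al. (2026) establish within-class collapse and study the imbalanced optimum. Our optimality certificate uses convexity in the Gram matrix, as Behnia & Thrampoulidis do.

Symmetry can also be restored by changing the model. Kini et al. (2024) obtain an orthogonal frame from nonnegative features. Jeong et al. (2026) show that the simplex is not optimal for the long-tailed SC loss, and they design a reweighted loss for which it is. We keep the SC loss unchanged and only add features.

## 3 Theoretical Analysis: The Number of Synthetic Features Follows a Square-Root Law

### 3.1 Preliminaries

There are $K$ classes in $\mathbb R^h$, with $3\le K\le h+1$ and sizes $N_1\ge\dots\ge N_K\ge2$. Put
$$N=\sum_kN_k,\qquad p_k=\frac{N_k}N,\qquad \Delta=\Big(\sum_k(p_k-1/K)^2\Big)^{1/2},\qquad\beta=\frac1\tau .$$
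The number $\sqrt K\Delta$ is the coefficient of variation of the class sizes. Fix a regular simplex, that is, unit vectors $\zeta_1,\dots,\zeta_K$ with pairwise inner products $-1/(K-1)$.

The real features $Z=(z_i)$ are free unit vectors with labels $y_i$. The temperature $\tau>0$ and the radius $\theta\in(0,\pi/2)$ are fixed, and implied constants may depend on them.

**Definition 1** (Synthetic set). *A synthetic set $S$ is a finite multiset of unit vectors with labels in $[K]$. It is $\theta$-supported if each member with label $k$ lies within angle $\theta$ of $\zeta_k$. We write $m_k$ for the number of members with label $k$, and set $m=\sum_km_k$, $M_k=N_k+m_k$ and $M=N+m$.*

**Definition 2** (SC loss with synthetic features). *Let $x_1,\dots,x_M$ list the real and synthetic features. With $S$ held fixed, define*
$$\mathcal L_S(Z)=\sum_{j=1}^M\Bigg[\log\sum_{l\ne j}e^{\beta\langle x_j,x_l\rangle}-\frac{\beta}{M_{y_j}-1}\sum_{l\ne j,\ y_l=y_j}\langle x_j,x_l\rangle\Bigg].\tag{1}$$

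**Definition 3** (Synthetic budget). *For $\varepsilon\in[0,1)$, let $m^*(\varepsilon)$ be the least size of a $\theta$-supported set $S$ such that every global minimizer of $\mathcal L_S$ satisfies*
$$\|z_i-\zeta_{y_i}\|\le\varepsilon\Delta\quad\text{for all } i.\tag{2}$$

Thus $m^*(0)$ is the cost of making the simplex the unique minimizer. Finally, set
$$\kappa(\theta)=\sin\theta\,\big(e^{\beta\sin^2\theta}-1\big).$$

### 3.2 Optimal Synthetic Budget

**Budget without a Dominant Class.** When every class holds a vanishing share of the data, we obtain the leading constant.

**Theorem 1.** *Fix $\varepsilon\in[0,1)$, and consider a sequence of instances such that:*

*(L1) $\Delta\to0$ and $1/K=O(\Delta)$;*

*(L2) $1/K-p_K=o(\Delta^{3/2})$;*

*(L3) $K=o(N\sqrt\Delta)$.*

*Then*
$$m^*(\varepsilon)=(1+o(1))\,N\sqrt{\frac{2(1-\varepsilon)\Delta}{\kappa(\theta)}}.\tag{3}$$
*The lower bound holds for every $\theta$-supported $S$ such that some stationary point of $\mathcal L_S$ satisfies (2). The upper bound does not need (L2).*

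**Remark 1.** Conditions (L1) and (L2) hold whenever $p_1\to0$ and $\sqrt K\Delta$ is bounded below, because then $\Delta^2\le p_1$ and $1/K=O(\Delta^2)$. Condition (L3) makes one feature per class negligible. The largest radius allowed by FeatRecon tends to $\pi/4$ as $K\to\infty$. For $\theta=\pi/4$ and $\tau=1$, the theorem gives $m^*(0)\approx2.09\,N\sqrt\Delta$.

**Remark 2.** Condition (L2) cannot be dropped. If only $o(K^{2/3})$ classes are smaller than the rest, filling them can be cheaper than (3). See Appendix B.4.

**Budget for Every Head Size.** The same order persists when the head class is dominant and when the classes are small.

**Theorem 2.** *For every $\nu>0$ there are $c,C,K_0>0$, depending only on $\tau,\theta,\nu$, such that every instance with $K\ge K_0$ and $\sqrt K\Delta\ge\nu$ satisfies*
$$c\,(N\sqrt\Delta+K)\le m^*(0)\le C\,(N\sqrt\Delta+K).$$

**Remark 3.** Off-center features are essential. Suppose that $N\ge e^{2\beta}$ and that every synthetic feature equals the vertex of its class. Then the simplex is stationary only if $M_1=\dots=M_K$, so $m\ge KN_1-N$. See Appendix B.4.

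**Examples.** The table compares balancing with the optimum as $K\to\infty$. In the one-vs-all rows, $N_1=\rho n$ and every other class has $n$ samples.

| Class sizes | Balancing cost $KN_1-N$ | $m^*(0)$ |
|---|---|---|
| $\sqrt K\Delta\to\nu>0$, $\ N/K^{5/4}\to\infty$ | $\ge(\nu^2-o(1))N$ | $\sim\sqrt{2\nu/\kappa(\theta)}\;NK^{-1/4}$ |
| Zipf, $N_k=\Theta(N_1/k)$ | $\Theta(NK/\log K)$ | $\Theta(N/\sqrt{\log K})$ |
| One-vs-all, $2\le\rho=o(K)$, $\ n^2\rho/K\to\infty$ | $(K-1)(\rho-1)n$ | $\sim n\sqrt{2K(\rho-1)/\kappa(\theta)}$ |
| One-vs-all, $\rho\ge K$ | $(K-1)(\rho-1)n$ | $\Theta(\rho n)$ |

The first and third rows follow from Theorem 1, and the others from Theorem 2. The first row also uses $Kp_1\ge K\sum_kp_k^2=1+K\Delta^2$.

## 4 Method

### 4.1 Challenges in Rebalancing with Few Features

This subsection explains the mechanism. The proofs are in Appendix B.

**Cancellation of First-Order Effects.** At the simplex, the data have mean $b=\sum_kp_k\zeta_k$, of length about $\Delta$, and the real features are pushed away from it. One might hope to cancel this push with $O(N\Delta)$ synthetic features. However, each synthetic feature attracts its own class and repels the dataset with nearly the same total strength. After averaging over the classes, the main surviving term is
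$$Q=\frac1{M^2}\sum_{s,s'\in S}\big(e^{\beta\langle s,s'\rangle}-1\big)\,s.\tag{4}$$
It comes from the effect of synthetic features on each other's softmax denominators. Its component along $b$ must reach about $2\Delta$, which forces $(m/N)^2$ to be at least of order $\Delta$.

**Exact and Global Optimality.** Balancing the average force is only a necessary condition. A construction must cancel the force on each class exactly. It must also exclude all competing configurations, including those in which classes spread out.

### 4.2 Tilted Generation

The construction applies to more targets than the simplex.

**Theorem 3.** *Fix $0<\theta'<\theta<\pi/2$. Consider a sequence of class sizes and unit vectors $\mu_1,\dots,\mu_K$, in any dimension. Put $b=\sum_kp_k\mu_k$ and $\delta=\|b\|$, and assume:*

*(T1) $\delta\to0$ and $K=o(N\sqrt\delta)$;*

*(T2) $\sum_k(p_k+1/K)\langle\mu_k,u\rangle^2=O(\delta)$, uniformly over unit vectors $u$.*

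*Define*
$$t=\sqrt{\frac{2\delta}{\kappa(\theta')}},\qquad w_*=\sin\theta'\,\frac b\delta,\qquad m_k=\Big\lceil tN_k\,e^{\beta\langle\mu_k,w_*\rangle}\Big\rceil.\tag{5}$$
*Then $m=(1+o(1))tN$. For all sufficiently late instances there are unit vectors $s_k$, each within angle $\theta$ of $\mu_k$, with the following property. If $S$ consists of $m_k$ copies of $s_k$ with label $k$ for each $k$, then $z_i=\mu_{y_i}$ is the unique global minimizer of $\mathcal L_S$.*

The counts in (5) are roughly proportional to the class sizes, so the augmented data remain long-tailed. On average, the tilt of $s_k$ away from $\mu_k$ is close to the common vector $w_*$.

## 5 Conclusion

We determined the number of frozen synthetic features needed to restore the regular simplex, at fixed temperature and for many classes whose coefficient of variation is bounded below. It has order $N\sqrt\Delta+K$, and under (L1)–(L3) its leading constant is explicit in the temperature and the support radius. The optimum is reached by choosing the positions of the features, without equalizing the class sizes.

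## Appendix A: Limitations

The temperature is fixed while $K$ grows, and we do not compute $K_0$. The theorems therefore make no numerical prediction for a particular benchmark at low temperature. They concern training geometry and say nothing about test accuracy.

Our caps are centered at the target vertices, whereas FeatRecon re-estimates its caps during training. The counts in (5) are explicit, but the exact positions come from a fixed-point theorem.

## Appendix B: Proofs

Throughout, $i,i'$ index real features, $j,l$ index all features unless stated otherwise, and $u$ is an arbitrary unit vector. Let $\Pi_i$ be the orthogonal projection onto $z_i^\perp$. Define
$$D_j=\frac1M\sum_{l\ne j}e^{\beta\langle x_j,x_l\rangle},\qquad g_i=\frac1M\sum_je^{\beta\langle z_i,x_j\rangle}\big(D_i^{-1}+D_j^{-1}\big)x_j,\qquad\Sigma_k=\sum_{y_j=k}x_j,$$
$$T_{jl}=\frac1Me^{\beta\langle x_j,x_l\rangle}\big(D_j^{-1}+D_l^{-1}\big)-\frac{2\cdot\mathbf 1\{y_j=y_l\}}{M_{y_j}-1}.$$
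Note that $e^{-\beta}/2\le D_j\le e^\beta$.

The loss (1) is a convex function of the Gram matrix $G$ of all features, with differential $\frac\beta2\sum_{j,l}T_{jl}\,dG_{jl}$. Diagonal terms do not contribute, since $G_{jj}=1$. Hence $Z$ is stationary if and only if
$$\Pi_ig_i=\frac2{M_{y_i}-1}\,\Pi_i\Sigma_{y_i}\quad\text{for all }i.\tag{6}$$
When the real features of class $k$ coincide, we write $g_k,\Pi_k,D_k$ for their common values.

We use two standard facts about the simplex, in which $\bar a$ is the average of the $a_k$:
$$\Big\|\sum_ka_k\zeta_k\Big\|^2=\frac K{K-1}\sum_k(a_k-\bar a)^2,\qquad\sum_k\langle\zeta_k,u\rangle^2\le\frac K{K-1}.\tag{7}$$

The proof of Theorem 3 uses only Lemmas 1 and 2, so we may use it in proving Theorem 1.

### B.1 Proof of Theorem 1

#### B.1.1 Steps of Proof

Let $b=\sum_kp_k\zeta_k$ and $\hat b=b/\|b\|$. By (7), $\|b\|=\sqrt{K/(K-1)}\,\Delta$. By (L1), $p_1\le\Delta+1/K=O(\Delta)$.

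For the lower bound, let $Z$ be a stationary point satisfying (2). Along any subsequence that violates the bound we have $m=O(N\sqrt\Delta)$, so we may assume this. Let $r_k$ be the sum of $\langle s,\zeta_k\rangle$ over the synthetic features with label $k$. Then $m_k\cos\theta\le r_k\le m_k$.

**Step 1: average the stationarity equations.** Set
$$\pi_i=\frac{M_{y_i}-1}{MN_{y_i}},\qquad\chi=\Delta+\frac KM+\frac{\|(m_k)\|_2}M .$$
By (L3), $\chi=O(\sqrt\Delta)$. The weights $\pi_i$ sum to $1-K/M$ and give each class weight $O(\chi)$. By (2) and (7), the hypotheses of Lemma 2 hold with $\delta=\Delta$.

Multiply (6) by $\pi_i$ and sum over $i$. By Lemma 2, the left side is
$$\frac2M\sum_jx_j-Q+O(\chi\sqrt\Delta).$$
The right side is exactly
$$\frac2M\sum_jx_j-\frac2M\sum_i\frac{\langle\Sigma_{y_i},z_i\rangle}{N_{y_i}}\,z_i .$$
For $y_i=k$, condition (2) gives $\langle\Sigma_k,z_i\rangle=N_k+r_k+O(N_k\Delta^2+m_k\Delta)$. The terms $\frac2M\sum_jx_j$ cancel, and we obtain
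$$\frac2M\Big(\sum_iz_i+\sum_kr_k\zeta_k\Big)=Q+O(\chi\sqrt\Delta).\tag{8}$$

**Step 2: the synthetic features are spread over many classes.** We have $\|Q\|=O(m^2/M^2)=O(\Delta)$ and $\|\sum_iz_i\|=O(N\Delta)$. So (8) gives $\|\sum_kr_k\zeta_k\|=O(M\Delta)$. By (7) and (L1),
$$\cos\theta\,\|(m_k)\|_2\le\|(r_k)\|_2\le O(M\Delta)+\frac m{\sqrt K}=O(M\Delta).\tag{9}$$
Together with (L3), this gives $\chi=o(\sqrt\Delta)$. The error in (8) is therefore $o(\Delta)$.

**Step 3: bound both sides along $\hat b$.** For $s\in S$ with label $k$, let $w_s$ be its component orthogonal to $\zeta_k$, so that $\|w_s\|\le\sin\theta$. By (7) and (9),
$$\frac1M\sum_{s\in S}|\langle s-w_s,u\rangle|\le\frac1M\sum_km_k|\langle\zeta_k,u\rangle|=O(\Delta).$$
In $\langle Q,\hat b\rangle$, replace $s'$ by $w_{s'}$, and then replace each occurrence of $s$ by $w_s$. Each replacement costs $O(\Delta m/M)=o(\Delta)$. Since $|e^a-1|\le e^{|a|}-1$, each resulting summand is at most $\kappa(\theta)$. Thus
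$$\langle Q,\hat b\rangle\le\kappa(\theta)(m/M)^2+o(\Delta).$$

On the other side, (2) gives $\langle\sum_iz_i,\hat b\rangle\ge(1-\varepsilon)N\Delta$. By (L2),
$$\langle\zeta_k,\hat b\rangle=\frac K{K-1}\cdot\frac{p_k-1/K}{\|b\|}\ge-o(\sqrt\Delta),$$
so $\sum_kr_k\langle\zeta_k,\hat b\rangle\ge-o(M\Delta)$. As $M\sim N$, equation (8) yields
$$2(1-\varepsilon)\Delta\le\kappa(\theta)(m/N)^2+o(\Delta).$$
This is the lower bound.

**Step 4: the upper bound.** Fix $0<\theta'<\theta''<\theta$. Take $\varepsilon'=0$ if $\varepsilon=0$, and any $\varepsilon'\in(0,\varepsilon)$ otherwise. Let $\mu_k$ be the normalization of $\zeta_k-\varepsilon'\Delta\hat b$. Then
$$\mu_k=\zeta_k-\varepsilon'\Delta\big(\hat b-\langle\hat b,\zeta_k\rangle\zeta_k\big)+O\big((\varepsilon'\Delta)^2\big).$$
Eventually $\|\mu_k-\zeta_k\|\le\varepsilon\Delta$. By (7), $\|\sum_kp_k\langle\hat b,\zeta_k\rangle\zeta_k\|=O(p_1)$, so $\|\sum_kp_k\mu_k\|\sim(1-\varepsilon')\Delta$.

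Conditions (T1) and (T2) now follow from (L1), (L3) and (7). Apply Theorem 3 with the radii $\theta'<\theta''$. The resulting set is eventually $\theta$-supported and has size $(1+o(1))N\sqrt{2(1-\varepsilon')\Delta/\kappa(\theta')}$. Letting $\theta'\to\theta$ and $\varepsilon'\to\varepsilon$ proves (3). ∎

#### B.1.2 Lemmas Part 1

**Lemma 1** (Global optimality). *Suppose that $z_i=\mu_{y_i}$ is stationary. Let $r_k$ be the sum of $\langle s,\mu_k\rangle$ over the synthetic features with label $k$, and let $\omega=\max_i|D_i^{-1}-1|$. If*
$$\frac{2r_k}{M_k-1}-\langle g_k,\mu_k\rangle>e^\beta\omega^2\quad\text{for all }k,\tag{10}$$
*then $Z$ is the unique global minimizer of $\mathcal L_S$.*

*Proof.* Stationarity gives $\sum_jT_{ij}x_j=-\lambda_{y_i}z_i$, where
$$\lambda_k=\frac{2(N_k+r_k)}{M_k-1}-\langle g_k,\mu_k\rangle .$$
Let $Z'$ be another configuration and put $d_i=z_i'-z_i$. Convexity and the identity $-2\langle d_i,z_i\rangle=\|d_i\|^2$ give
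$$\frac2\beta\big(\mathcal L_S(Z')-\mathcal L_S(Z)\big)\ge\sum_i\lambda_{y_i}\|d_i\|^2+\sum_{i,i'}T_{ii'}\langle d_i,d_{i'}\rangle .$$

The matrix $(e^{\beta\langle z_i,z_{i'}\rangle}/M)$ is positive semidefinite and has norm at most $e^\beta$. With $a_i=D_i^{-1}$, we have
$$a_i+a_{i'}=1+a_ia_{i'}-(a_i-1)(a_{i'}-1).$$
So the exponential part of $T$ contributes at least $-e^\beta\omega^2\sum_i\|d_i\|^2$.

The remaining part contributes $-\sum_k\frac2{M_k-1}\|\sum_{y_i=k}d_i\|^2$. By Cauchy–Schwarz, it is absorbed by the terms $2N_k/(M_k-1)$ in $\lambda_k$. By (10), the total is positive unless every $d_i$ is zero. ∎

**Lemma 2** (Average repulsion). *Let $\delta\to0$, $\delta\le\chi=O(\sqrt\delta)$ and $m=O(N\sqrt\delta)$. Let $\pi_i\ge0$, and assume that, uniformly in $u$,*
$$\Big\|\frac1N\sum_iz_i\Big\|+\frac1N\sum_i\langle z_i,u\rangle^2=O(\delta),$$
$$\Big|\sum_i\pi_i-1\Big|+\Big\|\sum_i\pi_iz_i\Big\|+\sum_i\pi_i\langle z_i,u\rangle^2=O(\chi).$$
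*Then, uniformly over the indices and the positions of the synthetic features, $D_j=1+O(\sqrt\delta)$ and*
$$g_i=\frac2M\sum_{s\in S}e^{\beta\langle z_i,s\rangle}s+O(\delta),\tag{11}$$
$$\sum_i\pi_i\Pi_ig_i=\frac2M\sum_jx_j-Q+O(\chi\sqrt\delta).\tag{12}$$

*Proof.* Taking $u=z_1$ shows that $1/N=O(\delta)$. Define
$$\psi(x)=\frac1M\sum_{s\in S}\big(e^{\beta\langle x,s\rangle}-1\big),\qquad A(x)=\frac1M\sum_{s\in S}|\langle x,s\rangle| .$$
On unit vectors, $|\psi|=O(A)=O(\sqrt\delta)$. Minkowski's inequality gives
$$\Big(\frac1N\sum_iA(z_i)^2\Big)^{1/2}=O(\delta),\qquad\Big(\sum_i\pi_iA(z_i)^2\Big)^{1/2}=O(\sqrt{\delta\chi}).\tag{13}$$
Expanding $e^{\beta a}=1+\beta a+O(a^2)$ over the real features gives $D_j=1+\psi(x_j)+O(\delta)$. Hence
$$D_j^{-1}=1-\psi(x_j)+O(\delta).\tag{14}$$

In $Mg_i$, the coefficient of a real feature $z_{i'}$ is $2+O(|\langle z_i,z_{i'}\rangle|+\sqrt\delta)$. Pairing with $u$ and applying Cauchy–Schwarz shows that the real features contribute $O(\delta)$ to $g_i$. For the synthetic features, replacing $D_i^{-1}+D_j^{-1}$ by $2$ costs $O(\sqrt\delta\,m/M)=O(\delta)$. This proves (11).

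By (11), $\langle g_i,z_i\rangle=O(\delta+A(z_i))$. Cauchy–Schwarz and (13) then give
$$\sum_i\pi_i\langle g_i,z_i\rangle\langle z_i,u\rangle=O(\chi\sqrt\delta).$$
So the projections may be dropped in (12).

Write $\sum_i\pi_ig_i=\frac1M\sum_jc_jx_j$. Since $\sum_i\pi_ie^{\beta\langle z_i,x_j\rangle}=1+O(\chi)$, equations (13) and (14) give
$$c_j=\sum_i\pi_ie^{\beta\langle z_i,x_j\rangle}\big(2-\psi(z_i)-\psi(x_j)+O(\delta)\big)=2-\psi(x_j)+O(\chi).$$
The synthetic part of $\frac1M\sum_j(c_j-2)x_j$ is $-Q+O(\chi\sqrt\delta)$. The real part, paired with $u$, is $O((\delta+\chi)\sqrt\delta)$ by Cauchy–Schwarz and (13). This proves (12). ∎

### B.2 Proof of Theorem 2

#### B.2.1 Steps of Proof

**Upper bound.** Enlarging the classes and then freezing the added features at their vertices shows that
$$m^*\big(0;(N_k)\big)\le\sum_k(N_k'-N_k)+m^*\big(0;(N_k')\big)\quad\text{whenever all }N'_k\ge N_k.\tag{15}$$
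Let $\eta=\sqrt{\Delta+1/K}+K/N$. Since $\sqrt K\Delta\ge\nu$, we have $N\eta=O(N\sqrt\Delta+K)$.

If the upper bound fails, there is a sequence with $K\to\infty$ and $m^*(0)/(N\eta)\to\infty$. Passing to a subsequence, either $\eta\to0$ or $\eta$ is bounded below. In each case we show that $m^*(0)=O(\Lambda N\eta)$ for every $\Lambda$ that tends to infinity sufficiently slowly. This is a contradiction.

*(Case 1) $\eta\to0$.* Take $\Lambda\eta\to0$, and add $L=\lceil\Lambda^2\eta^2N\rceil$ samples to class 1. Since $\Delta\le\eta^2=o(L/N)$, the new instance has $N'\sim N$ and $\Delta'=\Theta(\Lambda^2\eta^2)$. It satisfies (L1) and (L3), because $1/K\le\eta^2$ and $K\le N\eta$. Theorem 1 and (15) give $m^*(0)=O(\Lambda N\eta)$. This argument uses only $\eta\to0$, and in particular gives $m^*(0)=o(N)$.

*(Case 2) $\eta$ is bounded below.* Add $\lceil\Lambda N/K\rceil$ samples to every class. Then $N'=\Theta(\Lambda N)$, $\Delta'=\Delta N/N'\to0$ and $K/N'\to0$. By Case 1, the new instance has budget $o(N')$. Hence (15) gives $m^*(0)=O(\Lambda N)=O(\Lambda N\eta)$.

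**Lower bound.** The reflection that fixes $\operatorname{span}S$ and negates its orthogonal complement preserves $\mathcal L_S$. A unique minimizer must therefore lie in $\operatorname{span}S$. It follows that $m^*(0)\ge K-1$.

It remains to exclude a sequence with $K\to\infty$ and $m+K=o(N\sqrt\Delta)$ for which the simplex is a minimizer. Along such a sequence $m=o(N)$, and we may assume that $p_1\to a\in[0,1]$.

*(Case 1) $a=0$.* Conditions (L1) and (L2) hold by Remark 1, and (L3) holds by assumption. This contradicts Theorem 1.

*(Case 2) $0<a<1$.* Some class $k\ge2$ has $m_k/N_k\le m/(N-N_1)\to0$. By (6),
$$\|\Pi_kg_k\|\le\frac{2m_k}{M_k-1}\to0 .$$
Now pair $g_k$ with $\Pi_k\zeta_1$. The vertex $\zeta_1$ has inner product $1-o(1)$ with this vector, and every other vertex has inner product $O(1/K)$. The coefficients in $Mg_k$ lie between two positive constants, and the synthetic features contribute $O(m/M)$. So $\langle\Pi_kg_k,\zeta_1\rangle$ is bounded away from zero, a contradiction.

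*(Case 3) $a=1$.* This is excluded by Lemma 3. ∎

#### B.2.2 Lemmas Part 2

**Lemma 3** (Dominant head). *If $K\to\infty$, $p_1\to1$ and $m=o(N)$, then eventually $z_i=\zeta_{y_i}$ is not a local minimizer of $\mathcal L_S$.*

*Proof.* We may assume that the configuration is stationary. Let $H$ index the real features of class 1, let $I$ index its synthetic features, and let $J$ index all features with other labels. Put
$$c_j=\langle x_j,\zeta_1\rangle,\qquad q_j=e^{\beta(c_j-1)},\qquad q=e^{-\beta},\qquad X=\sum_{j\in I}(1-q_j),\qquad Y=X+|J|.$$
Then $0<Y=o(N)$ and $1-q_j=\Theta(1-c_j)$.

*The other classes lean toward the head.* All but $o(N)$ features equal $\zeta_1$. Hence $g_k=(1+q)\zeta_1+o(1)$, uniformly for $k\ge2$. Pairing (6) with $\zeta_1$ gives
$$\langle\Sigma_k,\zeta_1\rangle=(M_k-1)\Big(\frac{1+q}2+o(1)\Big).$$
This is positive, so $m_k\ge1$ and $M_k\ge3$. The average of $c_j$ over $J$ is therefore at least $(1+q)/3-o(1)$.

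For $a\ge0$ we have $ae^{-\beta a}\le a/(1+\beta a)$, and the right side is concave and increasing. Jensen's inequality with $a=1-c_j$ gives
$$\frac1{|J|}\sum_{j\in J}\big[(1-c_j)q_j-c_j\big]\le-2\eta+o(1),\qquad\text{where}\quad2\eta=\frac{1+q}3-\frac{2-q}{3+\beta(2-q)}.\tag{16}$$
Here $0<\eta<1$. Indeed, over the common denominator, the numerator of $2\eta$ is
$$6q-3+\beta(2+q-q^2)\ge6e^{-\beta}+2\beta-3\ge2\log3-1>0 .$$

*The entries of $T$.* For $i\in H$,
$$Me^{-\beta}D_i=M_1-1-X+\sum_{j\in J}q_j .$$
For $j\in J$, we have $Me^{-\beta}D_j=N_1q_j+o(N)$. For $j,l\in I$, we have $1-\langle x_j,x_l\rangle\le2(1-c_j)+2(1-c_l)$, and so
$$Me^{-\beta}D_j=(M_1-1)q_j+O\big(m_1(1-q_j)+Y\big)\qquad(j\in I).$$
Substituting into the definition of $T$, for distinct $i,i'\in H$ we obtain
$$\begin{aligned}N_1^2T_{ii'}&=2\Big(X-\sum_{j\in J}q_j\Big)+o(Y),\\ N_1T_{ij}&=1+q_j+o(1)&&(j\in J),\\ N_1T_{ij}&=-(1+o(1))(1-q_j)+O(Y/N)&&(j\in I).\end{aligned}\tag{17}$$
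In particular, $\sum_{j\in I}|N_1T_{ij}|\le X+o(Y)$.

*A direction of negative curvature.* Choose $v$ uniformly from an orthonormal basis of $\zeta_1^\perp$. Choose independent signs $\sigma_i$ with mean $\sqrt{(1-\eta)/2}$. Move each $i\in H$ along the path
$$z_i(\phi)=\cos\phi\,\zeta_1+\sigma_i\sin\phi\,v .$$
At $\phi=0$, for distinct $i,i'\in H$ and $j\notin H$,
$$G'_{ii'}=0,\qquad\mathbb E\,G''_{ii'}=-(1+\eta),\qquad G'_{ij}=\sigma_i\langle v,x_j\rangle,\qquad G''_{ij}=-c_j .$$

The second derivative of the loss is $\frac\beta2\sum_{j,l}T_{jl}G''_{jl}$ plus the sum, over the rows, of the softmax variances of $\beta G'$. Each softmax weight is $O(1/N)$, and $h-1\ge K-2$. So the expected sum of variances is
$$O\Big(\frac1K\sum_{j\notin H}(1-c_j^2)\Big)=O(Y/K).$$
Using (17) and then (16), we find
$$\begin{aligned}\frac1\beta\,\mathbb E\,\mathcal L_S''&\le-(1+\eta)\Big(X-\sum_{j\in J}q_j\Big)+X-\sum_{j\in J}(1+q_j)c_j+o(Y)\\&=-\eta X+\sum_{j\in J}\big[\eta q_j+(1-c_j)q_j-c_j\big]+o(Y)\\&\le-\eta Y+o(Y).\end{aligned}$$
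Thus some choice of $v$ and $\sigma$ gives a negative second derivative. ∎

### B.3 Proof of Theorem 3

**Step 1: the weights.** We have $t=\Theta(\sqrt\delta)$. By (T2) and Cauchy–Schwarz, any numbers $a_k$ with $|a_k|=O(p_k+1/K)$ satisfy
$$\sum_k|a_k|\,|\langle\mu_k,u\rangle|=O\big(t\|a\|_1^{1/2}\big),\qquad\text{and hence}\qquad\Big\|\sum_ka_k\mu_k\Big\|=O\big(t\|a\|_1^{1/2}\big).\tag{18}$$
It follows from (5), (18) and (T1) that
$$\sum_k|m_k-tN_k|\le K+O(t^2N)=o(tN).$$
So $m\sim tN$ and $M\sim N$.

Set $\alpha_k=m_k/m$ and $\bar\pi_k=(M_k-1)/M$. Both are $O(p_k+1/K)$, since $m\ge K$. Both vectors are within $o(1)$ of $p$ in $\ell_1$. Their ratios $\gamma_k=\bar\pi_k/\alpha_k$ satisfy
$$\gamma_k\le\frac mM\Big(1+\frac{N_k}{m_k}\Big)\le e^{-\beta\langle\mu_k,w_*\rangle}+o(1),\qquad\sum_k\alpha_k|\gamma_k-1|=o(1).\tag{19}$$

Place the real features at $z_i=\mu_{y_i}$, and put $\pi_i=\bar\pi_{y_i}/N_{y_i}$. Then $\sum_i\pi_i=1-K/M=1-o(t)$. By (18), $\sum_k\bar\pi_k\mu_k=b+o(t)=o(t)$. With (T2), this shows that Lemma 2 applies with some $\chi=o(t)$.

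**Step 2: a fixed-point equation.** In the rest of this proof, $l$ indexes classes. Let $W$ be the set of tuples $w=(w_k)$ with $w_k\perp\mu_k$ and $\|w_k\|\le\sin\theta$. For $w\in W$, define
$$c_k=\sqrt{1-\|w_k\|^2},\qquad s_k=c_k\mu_k+w_k,\qquad V_k=\frac{M_k-1}{2m_k}\,g_k,\qquad\Phi_k(w)=\Pi_kV_k .$$
The map $\Phi$ is continuous. By (6), the target is stationary exactly when $\Phi(w)=w$. By (11),
$$V_k=\gamma_k\Big(\sum_l\alpha_le^{\beta\langle\mu_k,s_l\rangle}s_l+O(t)\Big).\tag{20}$$

Write $\bar w=\sum_k\alpha_kw_k$, and call $\sum_k\alpha_k\|w_k-\bar w\|$ the *spread* of $w$. By (18), each of the following is $O(t)$, uniformly on $W$:
$$\sum_{k,l}\alpha_k\alpha_l\big|e^{\beta\langle\mu_k,s_l\rangle}-1\big|,\qquad\Big\|\sum_l\alpha_ls_l-\bar w\Big\|,\qquad\sum_k\alpha_k\|\Pi_k\bar w-\bar w\| .$$
With (19) and (20), this gives $\sum_k\alpha_k\|\Phi_k(w)-\bar w\|=o(1)$ uniformly on $W$. We also have $\sum_k\alpha_k\|\Pi_kw_*-w_*\|=O(t)$. We can therefore choose $\xi\to0$, independent of $w$, that bounds the spread of $(\Pi_kw_*)_k$ and of every $\Phi(w)$.

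Fix a constant $R\in(0,\frac12\sin\theta']$ such that $e^{\beta R}(\sin\theta'+R)<\sin\theta$. Let
$$\mathcal D=\{w\in W:\ \|\bar w-w_*\|\le R,\ \ w\text{ has spread at most }\xi\}.$$
This set is compact and convex, and it eventually contains $(\Pi_kw_*)_k$. We show that $\Phi$ maps it into itself. The spread condition is already established. All estimates below are uniform on $\mathcal D$.

**Step 3: the image stays in the caps.** For $w\in\mathcal D$, (18) gives
$$\sum_l\alpha_l|\langle s_l-\bar w,u\rangle|\le\xi+O(t)=o(1).\tag{21}$$
Pair (20) with a unit vector, and use (21) to replace both occurrences of $s_l$ by $\bar w$. This yields $V_k=\gamma_k\big(e^{\beta\langle\mu_k,\bar w\rangle}\bar w+o(1)\big)$. By (19), eventually
$$\|\Phi_k(w)\|\le\|V_k\|\le e^{\beta R}(\sin\theta'+R)+o(1)\le\sin\theta.\tag{22}$$

**Step 4: the mean stays near $w_*$.** By (12),
$$\sum_k\alpha_k\Phi_k(w)=\frac M{2m}\sum_k\bar\pi_k\Pi_kg_k=\frac Nm\,b+\sum_k\alpha_ks_k-\frac M{2m}\,Q+o(t).$$
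Let $F(x)=(e^{\beta\|x\|^2}-1)x$. We estimate the three terms in turn.

- By (5), $2b=t^2F(w_*)$. So $\frac Nmb=\frac t2F(w_*)+o(t)$.
- Put $c=\sqrt{1-\|\bar w\|^2}$. Then $\sum_k\alpha_ks_k=\bar w+cb+\sum_k(\alpha_kc_k-p_kc)\mu_k$. The last coefficients have $\ell_1$ norm $O(\xi)+\|\alpha-p\|_1=o(1)$, because $\sqrt{1-\|x\|^2}$ is Lipschitz for $\|x\|\le\sin\theta$. By (18), $\sum_k\alpha_ks_k=\bar w+o(t)$.
- Applying (21) to each occurrence of $s$ and $s'$ in (4) gives $Q=(m/M)^2\big(F(\bar w)+o(1)\big)$.

Therefore
$$\sum_k\alpha_k\Phi_k(w)-w_*=\Big(\bar w-\frac t2F(\bar w)\Big)-\Big(w_*-\frac t2F(w_*)\Big)+o(t).$$
The Jacobian of $F$ is $(e^{\beta\|x\|^2}-1)I+2\beta e^{\beta\|x\|^2}xx^\top$. On the ball $\|x-w_*\|\le R$ it is symmetric, and its eigenvalues lie between two positive constants. Hence $x-\frac t2F(x)$ is eventually $(1-c't)$-Lipschitz on this ball, for a constant $c'>0$. The displayed vector thus has norm at most $(1-c't)R+o(t)\le R$.

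So $\Phi(\mathcal D)\subseteq\mathcal D$. By Brouwer's theorem, $\Phi$ has a fixed point in $\mathcal D$. For this choice of the $s_k$, the target is exactly stationary.

**Step 5: global optimality.** Put $v_k=\langle V_k,\mu_k\rangle$. At the fixed point, $w_k=\Pi_kV_k$, so (22) gives
$$c_k^2-v_k^2=1-\|V_k\|^2\ge\cos^2\theta .$$
Hence $c_k>|v_k|$ and $c_k-v_k\ge\frac12\cos^2\theta$. Since $r_k=m_kc_k$, the left side of (10) is
$$\frac{2m_k}{M_k-1}(c_k-v_k)\ge\frac{m\cos^2\theta}{M\gamma_k}=\Omega(t),$$
uniformly in $k$. By Lemma 2, the right side of (10) is $O(t^2)$. Lemma 1 completes the proof. ∎

### B.4 Proof of Remarks 2 and 3

*Remark 2.* Take $\tau=1$. Let $j$ classes have $n\ge K$ samples and the others $2n$, where $1\le j=o(K^{2/3})$. Then $\Delta=\Theta(\sqrt j/K)$, so (L1) and (L3) hold.

Fill every class to size $2n+1$ with copies of its vertex. For balanced labels, $\tau=1$ and $3\le K\le h+1$, the SC loss is minimized exactly when each class is a single point and these points form a regular simplex (Graf et al., 2021; Yi et al., 2025, Theorem 1). Every class contains a frozen vertex, so the minimizer is unique. Hence
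$$m^*(0)\le jn+K=o\big(nj^{1/4}\sqrt K\big)=o(N\sqrt\Delta).\qquad∎$$

*Remark 3.* Here $\Pi_k\Sigma_k=0$, so (6) gives $\Pi_kg_k=0$. Up to scaling, the only linear relation among the vertices is $\sum_l\zeta_l=0$. Hence $M_l(D_k^{-1}+D_l^{-1})$ is the same for all classes $l\ne k$. This is the necessary condition of Jeong et al. (2026).

With $a=e^{-\beta/(K-1)}$, we have
$$MD_l=(e^\beta-a)M_l+(aM-e^\beta).$$
The last bracket is nonnegative, because $M\ge e^{2\beta}$. So $M_l/D_l$ is nondecreasing in $M_l$, and $M_l(D_k^{-1}+D_l^{-1})$ is strictly increasing in $M_l$. All $M_l$ with $l\ne k$ are therefore equal. Since this holds for every $k$ and $K\ge3$, all class totals are equal. ∎
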